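# The gossip dimension of a network: optimal polynomial iterations on fractals and critical trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a network average their observations by applying a polynomial of degree $t$ in a given gossip matrix. Berthier, Bach and Gaillard showed that the mean square error can be brought down to $t^{-d_s}$ but not below $t^{-d_h}$, where $d_s$ and $d_h$ are the spectral and Hausdorff dimensions of the network. We ask which exponent is correct when $d_s<d_h$, and show that in general neither is. On symmetric, finitely ramified self-similar networks, the optimal exponent is a third dimension $d_g$, which we express through the Green function of the Julia set of the spectral decimation map. It equals $d_h$ exactly when this map is a polynomial, and $d_s$ exactly when the Julia set is the whole interval. It can lie strictly in between, and it is not a function of $(d_s,d_h)$. When $d_g>d_s$, the number of rounds needed for consensus is at most a power of the inverse spectral gap with exponent below $1/2$. In contrast, on critical percolation clusters of a regular tree we prove that $d_g=d_s=4/3$, although $d_h=2$. On these clusters the Jacobi polynomial iteration has the optimal exponent.

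## 1. Introduction

In the gossip problem, each agent of a network holds a number and estimates the average of all the numbers by exchanging messages with its neighbors. A round of communication is a multiplication by a gossip matrix $W$. A polynomial method is one whose output after $t$ rounds is a polynomial of degree $t$ in $W$, applied to the observations. This class contains simple gossip, shift-register gossip and Chebyshev acceleration.

Berthier, Bach and Gaillard [BBG20] related the performance of these methods to two dimensions of the network. Their Jacobi polynomial iteration has mean square error at most $t^{-d_s+o(1)}$, where the spectral dimension $d_s$ describes how the eigenvalues of $W$ accumulate at $1$. No method has error below $t^{-d_h+o(1)}$, where the Hausdorff dimension $d_h$ describes the growth of balls. The two bounds match on grids and on supercritical percolation clusters. On lattices, Berthier and Li [BL22] later found the leading constant for the Jacobi iteration.

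The bounds do not match on networks where diffusion is anomalous, such as fractals and critical percolation clusters. In this paper, we ask: **when $d_s<d_h$, which dimension governs the best polynomial method?** We call the optimal exponent the *gossip dimension* $d_g$.

Existing results point to $d_g=d_s$. This is the answer when the spectral measure has a density that behaves like a power at the edge [DT18, C+22]. It also matches the quadratic speed-up over simple gossip, which is optimal in the worst case over networks [S+17]. Gaps inside the spectrum are known to help polynomial iterations [DTT98, G+22], and [NRG24] asks how much they can help consensus. However, finitely many fixed gaps improve only constants.

We show that gaps repeated at every scale change the exponent, and we determine by how much. Consider a self-similar network in which one change of scale multiplies volumes by $N$, distances by $\ell$ and diffusion times by $\tau$. Our first main result, Theorem 5.3, is that
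$$
d_s=\frac{\ln N}{\ln\sqrt\tau},\qquad d_g=\frac{\ln N}{\ln\kappa},\qquad d_h=\frac{\ln N}{\ln \ell},
$$
where $\kappa\in[\ell,\sqrt\tau]$ is the scaling factor of a Green function at the edge of the spectrum. The theorem also characterizes both equality cases. Our second main result, Theorem 6.1, is that no polynomial method improves on the Jacobi exponent on critical random trees. All three possibilities therefore occur:

| Network | $d_s$ | $d_h$ | $d_g$ |
|---|---|---|---|
| Sierpiński | $2\ln3/\ln5$ | $\ln3/\ln2$ | $d_h$ |
| Vicsek | $2\ln5/\ln15$ | $\ln5/\ln3$ | $d_h$ |
| H-network | $2\ln5/\ln15$ | $\ln5/\ln3$ | strictly in between |
| Critical tree | $4/3$ | $2$ | $d_s$ |

Several of our tools are classical. Spectral decimation is developed in [FS92, Krö02, MT03, B+08], its relation to gaps is studied in [HSTZ12], and Strichartz [Str05] used such gaps to improve the convergence of Fourier series on fractals. The Hölder exponent of Green functions at an edge is studied in [CT04], and extremal polynomials on uniformly perfect sets in [And17]. The values $d_s=4/3$ and $d_h=2$ for critical trees go back to [Kes86, BK06], and [BES12] shows that spectra of random trees have dense sets of atoms. To our knowledge, the optimal exponents, their equality cases and the quantitative bound on the spectrum of critical trees (Proposition 6.2) are new.

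**Outline of the paper.** Section 2 defines the gossip dimension, and Section 3 treats one example by hand. Section 4 gives general upper and lower bounds in terms of Green functions. We apply them to self-similar networks in Section 5 and to critical trees in Section 6. The proofs are in the appendices.

## 2. Problem setting

A gossip matrix $W$ on a finite graph $G=(V,E)$ is a symmetric stochastic matrix whose off-diagonal entries vanish outside the edges. We work with $L=I-W$. Its eigenvalues $\lambda$ lie in $[0,2]$, and the relevant edge of the spectrum is $\lambda=0$. The spectral gap is the second smallest eigenvalue of $L$.

A polynomial gossip method outputs $x^t=P_t(L)\xi$, where $\deg P_t\le t$ and $P_t(0)=1$. As in [BBG20], the observations $\xi_v$ are i.i.d. with mean $\mu$ and variance $1$.

We consider a sequence of networks $(G_n,W_n)$ of growing size. Let $\sigma_n$ be the empirical distribution of the eigenvalues of $L_n$. The error averaged over the agents is
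$$
\frac1{|V_n|}\sum_{v\in V_n}\mathbb E\big[(x^t_v-\mu)^2\big]=\frac{\operatorname{tr}P_t(L_n)^2}{|V_n|}=\int P_t^2\,d\sigma_n .
$$
In all our examples, $\sigma_n$ converges weakly to a measure $\sigma$ with infinite support. Define
$$
\Lambda_t(\sigma)=\min\Big\{\int P^2d\sigma:\ \deg P\le t,\ P(0)=1\Big\}.
$$
This is a continuous function of the positive definite moment matrix of order $t$, so $\Lambda_t(\sigma_n)\to\Lambda_t(\sigma)$. Thus $\Lambda_t(\sigma)$ is the best error on a large network, even for a polynomial chosen with full knowledge of $W_n$. The minimizers satisfy a second-order recursion whose coefficients depend only on $\sigma$ [BBG20, Section 4].

**Definition 2.1.** When the limits exist, the spectral, gossip and Hausdorff dimensions are
$$
d_s=2\lim_{r\to0}\frac{\ln\sigma([0,r])}{\ln r},\qquad d_g=-\lim_{t\to\infty}\frac{\ln\Lambda_t(\sigma)}{\ln t},\qquad d_h=\lim_{t\to\infty}\frac{\ln \mathrm{vol}(t)}{\ln t}.
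$$
Here $\mathrm{vol}(t)$ is the limit as $n\to\infty$ of the average size of a ball of radius $t$ in $G_n$.

The results of [BBG20, Section 6] give
$$
d_s\le d_g\le d_h. \tag{2.1}
$$
Indeed, their bound $t^{-d_s+o(1)}$ for the Jacobi iteration is proved for an arbitrary probability measure. Their lower bound $1/|B_t(v)|$ on the error at $v$ can be averaged by Jensen's inequality.

**Remark 2.2.** If $|P_t|\le1$ on $[0,2]$, Markov's inequality for polynomials gives $P_t\ge1/2$ on $[0,1/(2t^2)]$. The error is then at least $t^{-d_s+o(1)}$. This applies to the Jacobi iteration with parameter $d_s$, whose exponent is therefore exactly $d_s$.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. The $j$-th iterate of a map $R$ is $R^j$.

## 3. A first example: the Sierpiński network

Let the agents be the $3^n$ small triangles of the Sierpiński gasket of level $n$, linked when they touch. Let $L_n$ be one sixth of the graph Laplacian, and put $R(\lambda)=\lambda(5-6\lambda)$. Every nonzero eigenvalue satisfies $R^i(\lambda)\in\{1/2,5/6\}$ for some $i\ge0$ [GŠ06]. Consider
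$$
P(\lambda)=\prod_{j=0}^{m-1}\big(1-2R^j(\lambda)\big)\Big(1-\tfrac65R^j(\lambda)\Big),\qquad t=\deg P=2^{m+1}-2 .
$$
If $i<m$, then $P(\lambda)=0$. Otherwise $R^j(\lambda)\in[0,5/6]$ for all $j\le m$. In that case every factor is at most $1$ in modulus, and the product of the second factors telescopes to $R^m(\lambda)/(5^m\lambda)$. Hence $|P(\lambda)|\le\min(1,5^{-m}/\lambda)$ on the spectrum.

Since $\sigma([0,5^{-j}])\asymp3^{-j}$ (Lemma E.2), the error is $O(3^{-m})=O(t^{-d_h})$. This is better than the Jacobi iteration by a power of $t$.

This computation works because $R$ is a polynomial. For other self-similar networks $R$ has poles, and we need a different approach.

## 4. Polynomial gossip and the Green function of the spectrum

A compact set $K\subset[0,2]$ with at least two points is *uniformly perfect* if there is $c>0$ such that, for all $\lambda\in K$ and $0<r<\operatorname{diam}K$, some $y\in K$ satisfies $cr\le|\lambda-y|\le r$. We write $g_K$ for the Green function of its complement with pole at infinity (see Appendix A).

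The next two propositions say that about $1/g_K(-r)$ rounds are sufficient, and necessary, to filter out the eigenvalues above $r$.

**Proposition 4.1 (Upper bound).** *Let $K\subset[0,2]$ be uniformly perfect. There is $C$ such that, for all $t\ge2$ and $r\in(0,1]$, some polynomial $P$ with $\deg P\le t$ and $P(0)=1$ satisfies*
$$
|P|\le1\ \text{ on }[0,2r],\qquad |P|\le t^C\exp\Big(-\frac t3\,g_K(-r/2)\Big)\ \text{ on }K\cap[2r,2].
$$

**Proposition 4.2 (Lower bound).** *Let $\sigma$ be a probability measure on $[0,2]$ with spectral dimension $d_s\in(0,\infty)$. Let $K\subset[0,2]$ be uniformly perfect. Assume that for some $a,\rho>0$,*
$$
\sigma([\lambda-r,\lambda+r])\ge cr^a\quad\text{and}\quad g_K(-r)\le Cr^\rho\qquad\text{for all }\lambda\in K,\ r\in(0,1].
$$
*Then $\Lambda_t(\sigma)\ge t^{-d_s/(2\rho)-o(1)}$.*

See Appendices B and C for the proofs. If $K$ is an interval starting at $0$, then $\rho=1/2$ and the lower bound is the Jacobi rate.

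## 5. Optimal rates in self-similar networks

### 5.1. Substitution networks

**Definition 5.1.** Let $k\ge2$. A *substitution rule* is a finite connected hypergraph $\Gamma$ with $N$ hyperedges of size $k$, called cells, and $k$ distinguished vertices, called ports. We require that:

- each port lies in exactly one cell, and no cell contains two ports;
- every permutation of the ports extends to an automorphism of $\Gamma$.

We write $\ell\ge2$ for the smallest number of cells in a chain joining two ports.

Let $\Gamma_0$ be a single cell. We obtain $\Gamma_{n+1}$ from $\Gamma_n$ by replacing each cell with a copy of $\Gamma$, whose ports are identified with the vertices of that cell. The degree of a vertex is the number of cells containing it. Degrees are bounded uniformly in $n$.

The agents of the network $G_n$ are the $N^n$ cells of $\Gamma_n$, and two agents are linked when they intersect. The gossip matrix is
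$$
W_n(e,f)=\frac1k\sum_{v\in e\cap f}\frac1{\deg v}. \tag{5.1}
$$
In words, each vertex averages the cells that contain it, and then each cell averages its vertices. For the Sierpiński rule, this is the matrix of Section 3.

Let $\Pi$ be the orthogonal projection onto constant vectors in $\mathbb R^k$, and let $q_\lambda=-\lambda\Pi+(1-\lambda)(I-\Pi)$. Let $M_n(\lambda)$ be the matrix indexed by the vertices of $\Gamma_n$ obtained by summing one copy of $q_\lambda$ on each cell. By symmetry, the Schur complement of $M_1(\lambda)$ on the ports has the form $\alpha(\lambda)\Pi+\beta(\lambda)(I-\Pi)$. The *decimation map* is the real rational function
$$
R=\frac{\alpha}{\alpha-\beta}.
$$

The following properties are of a standard kind [Krö02, MT03, B+08]. We prove them for our setting in Appendix D.

**Proposition 5.2.** *The map $R$ has a pole of order $\ell$ at infinity. It satisfies $R(0)=0$ and $\tau:=R'(0)>1$. The complex preimage $R^{-1}([0,1])$ is contained in $[0,1]$. The Julia set $J$ of $R$ satisfies $0\in J\subset[0,1]$, and $R^j\to\infty$ locally uniformly outside $J$.*

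### 5.2. The gossip dimension

**Theorem 5.3.** *For every substitution rule there is $\kappa\in[\ell,\sqrt\tau]$ such that*
$$
g_J(-r)\asymp r^\rho\quad(0<r\le1),\qquad \rho=\frac{\ln\kappa}{\ln\tau}.
$$
*The three dimensions of $(G_n,W_n)$ exist and are*
$$
d_s=\frac{\ln N}{\ln\sqrt\tau},\qquad d_g=\frac{\ln N}{\ln\kappa},\qquad d_h=\frac{\ln N}{\ln\ell}.
$$
*Moreover:*

1. *$d_g=d_h$ if and only if $R$ is a polynomial;*
2. *$d_g=d_s$ if and only if $J=[0,1]$.*

The same exponent $\rho$ bounds the time to consensus for arbitrary observations. We write $\bar\xi$ for their average.

**Theorem 5.4.** *Fix a substitution rule and $\varepsilon>0$. For each $\gamma\in(0,1]$ there is a polynomial $P$ with $P(0)=1$ and $\deg P\le C\gamma^{-\rho-\varepsilon}$ such that*
$$
\|P(L_n)\xi-\bar\xi\mathbf 1\|_2\le\tfrac12\|\xi-\bar\xi\mathbf 1\|_2
$$
*for all $\xi$, whenever the spectral gap of $W_n$ is at least $\gamma$.*

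Both theorems are proved in Appendix E. If $J\ne[0,1]$, then $\rho<1/2$, so Theorem 5.4 improves on the $\gamma^{-1/2}$ rounds of Chebyshev acceleration.

**Application to the Vicsek network.** Take $k=4$ and a central cell. Attach an outer cell to each of its vertices, and put one port in each outer cell. Then $N=5$, $\ell=3$, and eliminating the inner vertices gives
$$
R(\lambda)=\lambda(3-8\lambda)(5-8\lambda).
$$
Thus $\tau=15$ and $d_g=d_h$.

**Application to the H-network.** Take $k=2$. Join the ports by a path of three edges, and add a pendant edge at each of the two inner vertices. Again $N=5$ and $\ell=3$. With $y=1-2\lambda$, elimination gives
$$
1-2R=9y^3-10y+\frac2y,
$$
so that again $\tau=15$. The pole at $\lambda=1/2$ shows both that $R$ is not a polynomial and that $1/2\notin J$.

**Corollary 5.5.** *On the H-network, $d_s<d_g<d_h$. The Vicsek network has the same $d_s$ and the same $d_h$, but a strictly larger $d_g$.*

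## 6. Optimality of the Jacobi polynomial iteration on critical trees

Fix $b\ge2$. Let $\mathcal T$ be the cluster of the root in bond percolation with the critical parameter $1/b$ on the rooted $b$-ary tree. Let $\mathcal T_n$ be $\mathcal T$ conditioned to have $n$ vertices. Equivalently, $\mathcal T_n$ is a uniform subtree of size $n$ containing the root.

We use the standard gossip matrix $W_n=I-\Delta_n/(b+1)$, where $\Delta_n$ is the graph Laplacian. The measures $\sigma_n$ converge in probability to a deterministic measure $\sigma$ (see Appendix F.1), and all limits in $n$ are understood in probability.

**Theorem 6.1.** *On critical trees, $d_g=d_s=4/3$ and $d_h=2$. In particular, the Jacobi polynomial iteration with parameter $4/3$ has the optimal exponent among all polynomial methods.*

On a tree, message passing computes the exact average over each ball [BBG20, Section 9], and here a typical ball has about $t^2$ vertices. By Theorem 6.1, no polynomial in $W_n$ can match this, even one tuned to the realization of the tree.

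The main step is to show that every small interval near the edge carries polynomial mass.

**Proposition 6.2.** *There are $\lambda_0,c>0$ such that $\sigma([\lambda-r,\lambda+r])\ge cr^{128}$ for all $\lambda\in[0,\lambda_0]$ and $r\in(0,1]$.*

See Appendix F for both proofs. We grow a random tree leaf by leaf until its resolvent at $\lambda$ falls in a prescribed window. A chain of such tuned trees then carries a very accurate approximate eigenvector.

## 7. Conclusion

When $d_s<d_h$, the best polynomial rate depends on how the eigenvalues are arranged near the edge, and not only on how many there are. Gaps at all scales allow a speed-up that is better than quadratic, up to a limit set by the Green function of the spectrum. On critical trees, randomness fills the gaps and the quadratic speed-up is optimal.

Our lower bounds concern a given gossip matrix, a polynomial shared by all agents, and the limit $n\to\infty$ taken before $t\to\infty$. They determine exponents, not constants. We do not know a closed form for $\kappa$ on the H-network, nor whether $d_g=d_s$ for critical percolation in $\mathbb Z^2$.

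## Appendix A. Toolbox from potential theory

Let $K\subset[0,2]$ be uniformly perfect. It has positive capacity and an equilibrium probability measure $\omega$, and
$$
g_K(z)=\int\ln|z-y|\,d\omega(y)-\ln\operatorname{cap}K. \tag{A.1}
$$
This function is continuous and subharmonic on $\mathbb C$. It vanishes on $K$, and it is positive and harmonic elsewhere. We use three published facts.

- **Bernstein–Walsh inequality** [Ran95]. If $\deg P\le t$, then $|P(z)|\le e^{tg_K(z)}\max_K|P|$.
- **Hölder continuity** (see [Sug03]). There is $\eta>0$ such that $g_K(z)\le C\operatorname{dist}(z,K)^\eta$.
- **Julia sets** of rational maps of degree at least $2$ are uniformly perfect [MR92].

Since $K\subset[0,\infty)$, formula (A.1) gives
$$
g_K(z)\le g_K(-r)\qquad\text{for }|z|\le r. \tag{A.2}
$$
The mean of $g_K$ on the circle $|z-\lambda|=r$ is $\int\ln\max(r,|\lambda-y|)\,d\omega(y)-\ln\operatorname{cap}K$. Subtracting the means at radii $2r$ and $r$, and using Hölder continuity, we get
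$$
\omega([\lambda-r,\lambda+r])\le Cr^\eta\qquad\text{for }\lambda\in K. \tag{A.3}
$$
Finally, the Poisson kernel of the disc $|z|<r$ at the point $-r/2$ is at most $3$. Since $g_K$ is nonnegative and subharmonic,
$$
\int\ln\max(r,y)\,d\omega(y)-\ln\operatorname{cap}K\ge\tfrac13\,g_K(-r/2). \tag{A.4}
$$

## Appendix B. Proof of Proposition 4.1

We use the classical discretization of the equilibrium measure and discard the zeros closest to the edge. By (A.3), $\omega$ has no atoms. Choose $0=y_0<y_1<\dots<y_t=2$ such that each $I_j=[y_{j-1},y_j]$ has mass $1/t$, and set
$$
P(\lambda)=\prod_{j:\,y_j>r}\Big(1-\frac\lambda{y_j}\Big).
$$
On $[0,2r]$, every factor has modulus at most $1$.

Now let $\lambda\in K\cap[2r,2]$. If $y_j\le r$, then $|\lambda-y_j|\ge r$. Hence
$$
|P(\lambda)|\le\prod_{j=1}^t\frac{|\lambda-y_j|}{\max(r,y_j)}. \tag{B.1}
$$
Let $i$ be such that $\lambda\in I_i$. The inequality $|\lambda-y_j|\le|\lambda-y|$ holds for $y\in I_j$ when $j<i$, and for $y\in I_{j+1}$ when $i\le j<t$. Also $|\lambda-y_t|\le2$. Since $g_K(\lambda)=0$, we obtain
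$$
\sum_{j=1}^t\ln|\lambda-y_j|\le\ln2+t\ln\operatorname{cap}K+t\int_{I_i}\ln\frac1{|\lambda-y|}\,d\omega(y).
$$
By (A.3), the last term is at most $\int_0^\infty\min(1,Cte^{-\eta u})\,du\le C\ln t$.

For the denominator, $y_j$ is the right endpoint of $I_j$, so (A.4) gives
$$
\sum_{j=1}^t\ln\max(r,y_j)\ge t\int\ln\max(r,y)\,d\omega(y)\ge t\ln\operatorname{cap}K+\frac t3\,g_K(-r/2).
$$
Inserting both estimates in (B.1) proves the proposition. ∎

## Appendix C. Proof of Proposition 4.2

Let $P$ attain $\Lambda_t(\sigma)$, so that $\int P^2d\sigma\le1$. Fix $\varepsilon>0$, let $t$ be large, and put $r=t^{-1/\rho-\varepsilon}$.

**A polynomial bound near the edge.** Let $M=\max_K|P|$, attained at $\lambda_*$. By the Bernstein–Walsh inequality and Hölder continuity, $|P|\le CM$ on the disc of radius $t^{-1/\eta}$ about $\lambda_*$. By Cauchy's estimate, $|P|\ge M/2$ within distance $ct^{-1/\eta}$ of $\lambda_*$. The mass assumption then gives $M^2\le Ct^{a/\eta}$.

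Since $tg_K(-r)\le1$, the Bernstein–Walsh inequality and (A.2) give
$$
|P(z)|\le t^B\qquad\text{for }|z|\le r,
$$
with $B$ independent of $t$.

**Few zeros lie near the edge.** Let $z_i$ be the zeros of $P$ in $|z|\le rt^{-\varepsilon}$, listed with multiplicity. Since $P(0)=1$, Jensen's formula bounds their number by $m=\lfloor B/\varepsilon\rfloor$. Write
$$
P(z)=Q(z)\prod_i(1-z/z_i).
$$
On $|z|=r$, each factor $1-z/z_i$ has modulus at least $1$. Hence $|Q|\le t^B$ on $|z|\le r$.

The function $B\ln t-\ln|Q|$ is nonnegative and harmonic on $|z|<rt^{-\varepsilon}$, and it equals $B\ln t$ at $0$. By Harnack's inequality,
$$
\ln|Q(z)|\ge-Ct^{-\varepsilon}\ln t\ge-1\qquad\text{for }|z|\le rt^{-2\varepsilon}.
$$

**A scale without zeros.** Put $s_j=rt^{-2\varepsilon-j\varepsilon/(m+1)}$. For some $j\in\{0,\dots,m\}$, the interval $(s_{j+1},s_j]$ contains none of the numbers $|z_i|$. On $[2s_{j+1},s_j/2]$ we then have $|1-\lambda/z_i|\ge1/2$ for every $i$, and so $|P|\ge2^{-m}/e$.

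The ratio $s_j/s_{j+1}$ is a fixed positive power of $t$. Since $d_s>0$, the interval $[2s_{j+1},s_j/2]$ therefore has mass $s_j^{d_s/2+o(1)}$. As $s_j\ge t^{-1/\rho-4\varepsilon}$,
$$
\Lambda_t(\sigma)\ge t^{-(1/\rho+4\varepsilon)d_s/2-o(1)}.
$$
Letting $\varepsilon\to0$ finishes the proof. ∎

## Appendix D. Proof of Proposition 5.2

We have $M_1(\lambda)=M_1(0)-\lambda D$, where $D$ is the diagonal matrix of degrees. The matrix $M_1(0)$ is the Laplacian of a connected weighted graph, in which two vertices are adjacent when they share a cell.

**Behavior at infinity.** Ports have degree $1$, so $\alpha=-\lambda+O(1)$. The off-diagonal entries of the Schur complement equal $(\alpha-\beta)/k$. Expand the inverse of the interior block in powers of $1/\lambda$. The first nonzero contribution to an off-diagonal entry comes from the shortest paths between two ports. These paths have length $\ell$, meet no third port, and all contribute with the same sign. So $\alpha-\beta$ has exact order $\lambda^{1-\ell}$, and $R$ has exact order $\lambda^\ell$.

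**Behavior at zero.** The Schur complement at $\lambda=0$ is the energy of the harmonic extension. Hence $\alpha(0)=0$ and $\beta(0)>0$. Comparing with the extension by zero gives $\beta(0)\le1-1/k$. Differentiating the Schur complement and evaluating on the constant vector gives $k\alpha'(0)=-\sum_v\deg v=-kN$. Thus $R(0)=0$ and $\tau=N/\beta(0)>1$.

**Preimages of $[0,1]$.** Let $\lambda\in\mathbb C\setminus[0,1]$. Choose $\theta\in\mathbb C$ such that $-\theta\lambda$ and $\theta(1-\lambda)$ both have positive real part. Then $\theta M_1(\lambda)$ has positive definite Hermitian part, and so does its Schur complement. Thus $\theta\alpha$ and $\theta\beta$ have positive real part. The equality $R(\lambda)=y$ with $y\in[0,1]$ would mean $(1-y)\alpha+y\beta=0$, which is impossible.

By Montel's theorem, $J\subset[0,1]$. The complement of $J$ is then connected and contains the attracting fixed point $\infty$, so it is the basin of that point. The repelling fixed point $0$ lies in $J$. ∎

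## Appendix E. Proofs of Theorems 5.3 and 5.4

### E.1. Volumes and the limit measure

The hypergraph $\Gamma_{n+m}$ consists of $N^n$ copies of $\Gamma_m$ glued at their ports. The ports of a copy are at mutual distance $\ell^m$, and its diameter is at most $C(1+\ell+\dots+\ell^m)\le C\ell^m$. So a ball of radius $C\ell^m$ contains a whole copy. Since degrees are bounded, a ball of radius less than $\ell^m$ meets a bounded number of copies. This gives $d_h=\ln N/\ln\ell$.

The matrix $W_{n+m}$ differs from the direct sum of $N^n$ copies of $W_m$ only between cells that contain a port of a copy. The difference therefore has rank at most $kN^n$. By interlacing, the distribution functions of $\sigma_{n+m}$ and $\sigma_m$ differ by at most $kN^{-m}$. Hence $\sigma=\lim\sigma_n$ exists, and
$$
|\sigma(I)-\sigma_m(I)|\le2kN^{-m}\qquad\text{for every interval }I. \tag{E.1}
$$

### E.2. The spectrum

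Let $U$ be the vertex–cell incidence matrix of $\Gamma_n$, and let $D$ be its degree matrix. Then
$$
W_n=U^\top D^{-1}U/k,\qquad M_n(\lambda)=(1-\lambda)D-UU^\top/k .
$$
So the set $Z_n=\{\lambda:\det M_n(\lambda)=0\}$ lies in $[0,1]$, and it agrees with the spectrum of $L_n$ except possibly at $1$.

Let $\mathcal E$ be the finite set consisting of $0$, $1$, and the points of $[0,1]$ where the interior block of $M_1$ is singular or $\alpha=\beta$. For $\lambda\in[0,1]\setminus\mathcal E$, the Schur complement of $M_{n+1}(\lambda)$ on the vertices of $\Gamma_n$ is $(\beta-\alpha)M_n(R(\lambda))$. Thus
$$
Z_0=\{0,1\},\qquad Z_{n+1}\setminus\mathcal E=R^{-1}(Z_n)\setminus\mathcal E. \tag{E.2}
$$
All eigenvalues therefore lie in the countable set $X=\bigcup_{j\ge0}R^{-j}(\mathcal E)$. By Proposition 5.2, $X$ accumulates only on $J$. Hence $Y=J\cup X$ is a compact subset of $[0,1]$ that contains the support of $\sigma$.

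Call the closure of a component of $R^{-j}((0,1))$ a *band of generation $j$*.

**Lemma E.1.** *The map $R^j$ sends each band of generation $j$ monotonically onto $[0,1]$. These bands cover $J$, and each has length at most $2\ell^{-j}$.*

*Proof.* Let $g_0=g_{[0,1]}$. The function $g_0\circ R-\ell g_0$ is superharmonic outside $[0,1]$, bounded near infinity, and has nonnegative boundary values. It is therefore nonnegative. Taking normal derivatives at a point $\lambda$ with $R(\lambda)\in(0,1)$ gives
$$
\frac{|R'(\lambda)|}{\sqrt{R(\lambda)(1-R(\lambda))}}\ge\frac{\ell}{\sqrt{\lambda(1-\lambda)}} .
$$
So $R^j$ is monotone on each band, and it sends the endpoints to $0$ and $1$. The band has length at most $\pi\ell^{-j}$ for the metric $d\lambda/\sqrt{\lambda(1-\lambda)}$, which dominates $2\,d\lambda$. Since $R^j$ is an open map of the sphere, the bands cover $R^{-j}([0,1])$, which contains $J$. ∎

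**Lemma E.2.** *We have $\sigma([\lambda-r,\lambda+r])\ge cr^{\ln N/\ln\ell}$ for $\lambda\in J$ and $r\in(0,1]$. Moreover, $\sigma([0,r])\asymp r^{\ln N/\ln\tau}$.*

*Proof.* Let $O$ be the union of the forward orbits of the points of $\mathcal E$, including $\mathcal E$ itself. An infinite orbit visits $\mathcal E$ finitely often, and after its last visit it lies outside $X$. So $O\cap X$ is finite.

The number of distinct eigenvalues of $W_n$ exceeds the diameter of $G_n$, which tends to infinity. We can thus fix $n_0$ such that $Z_{n_0}\setminus O$ contains $2k+1$ points. No iterated preimage of these points lies in $\mathcal E$. By (E.2) and Lemma E.1, every band $I$ of generation $j$ contains $2k+1$ eigenvalues of $L_{n_0+j}$. By (E.1),
$$
\sigma(I)\ge N^{-n_0-j}. \tag{E.3}
$$
Together with Lemma E.1, this proves the first claim.

The bands containing $0$ are nested intervals $[0,r_j]$, and $R$ maps $[0,r_{j+1}]$ increasingly onto $[0,r_j]$. Since $r_j=\tau r_{j+1}(1+O(\ell^{-j}))$, we have $r_j\asymp\tau^{-j}$.

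Choose $j_0$ such that $(0,r_{j_0}]$ does not meet $\mathcal E$. By (E.2), the only eigenvalue of $L_m$ in $[0,r_{j_0+m}]$ is the simple eigenvalue $0$. By (E.1), this interval has mass at most $(2k+1)N^{-m}$. Together with (E.3), this proves the second claim. ∎

In particular, $d_s=\ln N/\ln\sqrt\tau$.

### E.3. The scaling factor $\kappa$

**Lemma E.3.** *There is $\kappa\le\sqrt\tau$ such that $g_J(-r)\asymp r^\rho$ with $\rho=\ln\kappa/\ln\tau$. Equality $\kappa=\sqrt\tau$ holds if and only if $J=[0,1]$. Moreover, for each $\varepsilon>0$ there is a uniformly perfect set $K$ with $Y\subset K\subset[0,1]$ and $g_K(-r)\ge cr^{\rho+\varepsilon}$ for $r\le1$.*

*Proof.* If $J=[0,1]$, take $\kappa=\sqrt\tau$ and $K=J$. Assume from now on that $J\ne[0,1]$.

**Linearization.** By Koenigs' theorem, there is a conformal map $\Phi(z)=z+O(z^2)$ near $0$, real on the real axis, with $\Phi(\tau z)=R(\Phi(z))$. Near $0$, a point belongs to $J$ if and only if its image under $R$ does. The same holds for $Y$.

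Hence $\Phi^{-1}(J)$ and $\Phi^{-1}(Y)$ agree near $0$ with closed sets $\Sigma\subset S\subset[0,\infty)$ satisfying $\tau\Sigma=\Sigma$ and $\tau S=S$. The difference $S\setminus\Sigma$ is countable.

If $\Sigma$ were $[0,\infty)$, then $J$ would contain a band, and hence all of $[0,1]$. So $\Sigma$ has a gap, and we can fix a small $s>0$ outside $S$.

**Existence of $\kappa$.** Let $A\subset[0,\infty)$ be a closed set with $\tau A=A$ and $s\notin A$. For $n\ge1$, let $p_n(A)$ be the probability that planar Brownian motion started at $-s$ reaches the circle $|z|=\tau^ns$ before hitting $A$.

By Harnack's inequality, moving the starting point along $|z|=s$ changes this probability by a factor at most $H$. The constant $H$ depends only on $\tau$ and on a lower bound for $\operatorname{dist}(s,A)/s$. The strong Markov property and scaling give
$$
H^{-1}p_np_m\le p_{n+m}\le Hp_np_m .
$$
By Fekete's lemma, there is $\kappa(A)$ such that
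$$
H^{-1}\kappa(A)^{-n}\le p_n(A)\le H\kappa(A)^{-n}. \tag{E.4}
$$

Suppose that $u$ is continuous near $0$, vanishes on $A$, and is positive and harmonic off $A$. On a fixed small circle $|z|=\tau^{-j}s$, it lies between two positive constants. Optional stopping and scaling then give
$$
u(-\tau^{-n}s)\asymp\kappa(A)^{-n}. \tag{E.5}
$$
Put $\kappa=\kappa(\Sigma)$ and apply (E.5) to $u=g_J\circ\Phi$. Since $r\mapsto g_J(-r)$ is increasing, we obtain $g_J(-r)\asymp r^\rho$.

**Proof that $\kappa<\sqrt\tau$.** The function $h(z)=\operatorname{Re}\sqrt{-z}$ is nonnegative and subharmonic, and it vanishes on $[0,\infty)$. Let $\tilde h(z)$ be the expected value of $h$ when Brownian motion started at $z$ exits the connected open set $\{|z|<\tau s\}\setminus\Sigma$.

On this set, $\tilde h-h$ is nonnegative and superharmonic. It is positive at $s$, and hence everywhere. So $\tilde h\ge(1+c)h$ on the circle $|z|=s$. Iterating over $n$ scales, and using that $h=0$ on $\Sigma$, we get
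$$
(1+c)^nh(-s)\le p_n(\Sigma)\sqrt{\tau^ns}.
$$
By (E.4), $\kappa\le\sqrt\tau/(1+c)$.

**Construction of $K$.** For small $\delta>0$, let
$$
S_\delta=\{zy:\ z\in S,\ y\in[1-\delta,1+\delta]\}.
$$
These closed sets are invariant under multiplication by $\tau$, and they decrease to $S$ as $\delta\to0$. They stay away from $s$, so one constant $H$ works for all of them and for $\Sigma$.

A compact path that avoids $S$ avoids some $S_\delta$, and Brownian motion almost surely avoids the countable set $S\setminus\Sigma$. Hence $p_n(S_\delta)\to p_n(\Sigma)$ as $\delta\to0$. By (E.4),
$$
\limsup_{\delta\to0}\kappa(S_\delta)^n\le H^2\kappa^n\qquad\text{for every }n .
$$
We can therefore choose $\delta$ such that $\kappa(S_\delta)\le\tau^{\rho+\varepsilon}$.

Since $\Phi(z)/z\to1$, for small $r_*>0$ the set
$$
K=(S_\delta\cap[0,r_*])\cup[r_*,1]
$$
contains $Y$. Each nonzero $\lambda\in K$ lies in an interval of $K$ of length at least $c\lambda$. Also, $K$ meets $[r/\tau,r]$ for every $r\le1$. Using the first property when $r\le2\tau\lambda$ and the second otherwise, we see that $K$ is uniformly perfect. Applying (E.5) to $u=g_K$ and $A=S_\delta$ gives $g_K(-r)\ge cr^{\rho+\varepsilon}$. ∎

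**Lemma E.4.** *We have $\kappa\ge\ell$, with equality if and only if $R$ is a polynomial.*

*Proof.* Let $g_J(\cdot,p)$ be the Green function of the complement of $J$ with pole at $p$. Then
$$
g_J\circ R=\ell\,g_J+\sum_pg_J(\cdot,p),
$$
where $p$ runs over the finite poles of $R$ with multiplicity. Indeed, the two sides have the same logarithmic singularities, are harmonic elsewhere outside $J$, and vanish on $J$.

For small $s>0$, the points $z_n=\Phi(-\tau^{-n}s)$ satisfy $R(z_{n+1})=z_n$ and $g_J(z_n)\asymp\kappa^{-n}$. If $R$ is a polynomial, then $g_J(z_n)=\ell g_J(z_{n+1})$, so $\kappa=\ell$.

Otherwise, let $p$ be a finite pole, and take a large disc containing $J$ and $p$. On its boundary, $g_J(\cdot,p)\ge cg_J$ for some $c>0$. By the minimum principle, the same holds inside. Hence $g_J(z_n)\ge(\ell+c)g_J(z_{n+1})$, and $\kappa\ge\ell+c$. ∎

### E.4. End of the proofs

By Lemmas E.2 to E.4, Proposition 4.2 applies with $K=J$. It gives $\Lambda_t(\sigma)\ge t^{-d_s/(2\rho)-o(1)}$.

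For the upper bound, take $K$ from Lemma E.3 and apply Proposition 4.1 with $r=t^{-1/(\rho+2\varepsilon)}$. Then $tg_K(-r/2)$ grows at least like a positive power of $t$, so
$$
\Lambda_t(\sigma)\le\sigma([0,2r])+Ce^{-t^c}\le Ct^{-d_s/(2\rho+4\varepsilon)} .
$$
Thus $d_g=d_s/(2\rho)=\ln N/\ln\kappa$. The equality cases are given by Lemmas E.3 and E.4. This proves Theorem 5.3.

For Theorem 5.4, take $K$ from Lemma E.3 with $\varepsilon/2$ in place of $\varepsilon$, and let $r=\gamma/2$. All nonzero eigenvalues of $L_n$ lie in $K\cap[2r,2]$. There, Proposition 4.1 gives
$$
|P|\le t^C\exp(-ct\gamma^{\rho+\varepsilon/2}).
$$
This is at most $1/2$ when $t$ is a large enough constant times $\gamma^{-\rho-\varepsilon}$. ∎

## Appendix F. Proofs of Theorem 6.1 and Proposition 6.2

In this appendix we work with the eigenvalues of $\Delta_n=(b+1)L_n$. Their limit distribution $\tilde\sigma$ is a dilation of $\sigma$.

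### F.1. Preliminaries

The root $o$ of a tree has depth $1$, and the height is the largest depth. The *fringe tree* of a vertex consists of that vertex and its descendants. The cluster $\mathcal T$ is a critical Galton–Watson tree with binomial offspring. We use the following published facts.

1. **Size and height** (see [Jan12, BK06]). We have $\mathbb P(|\mathcal T|=m)\asymp m^{-3/2}$ and $\mathbb P(\text{height of }\mathcal T\ge h)\le C/h$.

2. **Local limit** [Ald91, Jan12]. For each set $\mathcal A$ of finite rooted trees, the proportion of vertices of $\mathcal T_n$ with fringe tree in $\mathcal A$ tends to $\mathbb P(\mathcal T\in\mathcal A)$ in probability. The empirical distribution of neighborhoods also converges in probability. The limit is a half-line whose vertices carry independent critical Galton–Watson trees. It follows that $\sigma_n$ converges [BES12, Theorem 4.1 and Remark 4.4]. By criticality, $\mathrm{vol}(t)\asymp t^2$, so $d_h=2$.

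3. **Growth** [LW04]. The trees $\mathcal T_n$ can be coupled so that $\mathcal T_{n+1}$ is obtained from $\mathcal T_n$ by adding a leaf.

4. **Scaling limit** [Ald93]. The contour function of $\mathcal T_m$, rescaled by $2m$ in time and $\sqrt m$ in space, converges in law to a multiple of the Brownian excursion.

Call a tree of size $m$ *typical* if its height is at most $C_0\sqrt m$ and some vertex of depth at least $\sqrt m/C_0$ has a fringe tree of size at least $m/2$. The Brownian excursion is bounded, and it is positive on $[1/5,4/5]$. By fact 4, we can fix $C_0$ so that $\mathcal T_m$ is typical with probability at least $1/2$ for all large $m$.

For a rooted tree $T$, let $\Delta^o_T$ be its Laplacian plus $e_oe_o^\top$. If $T$ is a proper fringe tree of $\mathcal T_n$, this is the corresponding principal block of $\Delta_n$. The inverse $Q_0=(\Delta_T^o)^{-1}$ has entries $Q_0(v,w)$ equal to the depth of the last common ancestor of $v$ and $w$.

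Use $Q_0(\cdot,v)$ as a test function, where $v$ is the vertex in the definition of a typical tree. This gives
$$
\lambda_{\min}(\Delta^o_T)\le2C_0|T|^{-3/2}\qquad\text{for typical }T. \tag{F.1}
$$

### F.2. The spectral dimension

The following is a version of the known value $d_s=4/3$. We include a short proof for the measure $\tilde\sigma$.

**Lemma F.1.** *We have $\tilde\sigma([0,r])\asymp r^{2/3}$ for $r\le1$.*

*Proof.* All counts below hold with probability tending to $1$ as $n\to\infty$.

**Lower bound.** Fix a large $m$. Mark the vertices whose fringe tree is typical and has size in $[m,2m)$. By facts 1 and 2, there are at least $cnm^{-1/2}$ of them.

The marked vertices inside one marked fringe tree lie on a single line of descent, so there are at most $C_0\sqrt{2m}$ of them. Hence there are at least $cn/m$ disjoint marked fringe trees, and no edge joins two of these. By (F.1) and the min–max principle, $\tilde\sigma([0,2C_0m^{-3/2}])\ge c/m$.

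**Upper bound.** Fix an integer $h$. At most $Cn/h$ vertices have a fringe tree of height at least $h$. Some class of depths modulo $h$ contains at most $Cn/h^2$ of them. Cut these vertices from their parents. No descending path of $2h+1$ vertices survives, so all components have diameter at most $4h$.

Within the components, repeatedly cut off a minimal fringe tree with at least $h^2$ vertices. This takes at most $n/h^2$ further cuts and leaves components of size at most $bh^2$.

A connected graph of size $M$ and diameter $D$ has no Laplacian eigenvalue in $(0,1/(MD))$. Removing edges can only lower the eigenvalues. So the number of eigenvalues of $\Delta_n$ below $1/(4bh^3)$ is at most the number of components, which is at most $Cn/h^2$. ∎

### F.3. Tuning one tree

Fix a small $\lambda>0$ and put $A=\lambda^{-1/20}$. Call a tree $T$ *admissible* if $|T|\le1/\lambda$ and $\Delta_T^o-\lambda$ is positive definite. For such a tree, set $Q=(\Delta_T^o-\lambda)^{-1}$ and $F(T)=Q(o,o)$.

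**Lemma F.2.** *If $\lambda$ is small enough, then for every closed interval $I\subset[2,2A]$ of length $1/A$,*
$$
\mathbb P\big(\mathcal T\text{ is admissible and }F(\mathcal T)\in I\big)\ge\lambda^2 .
$$

*Proof.* Let $m=\lceil\lambda^{-3/4}\rceil$ and $h=C_0\sqrt m$, so that $\lambda h^2\le CA^{-5}$.

We first show that adding a leaf changes $F$ only slightly. Let $T$ be admissible, with $|T|<m$, height at most $h$, and $F(T)\le2A$. The matrix $Q=\sum_{j\ge0}\lambda^jQ_0^{j+1}$ has nonnegative entries and satisfies $Q=Q_0(I+\lambda Q)$. Since $Q_0(v,\cdot)\le h=hQ_0(o,\cdot)$, we get $Q(v,\cdot)\le hQ(o,\cdot)$. In particular,
$$
Q(o,v)\le2Ah,\qquad Q(v,v)\le2Ah^2 .
$$

Let $T'$ be $T$ with a new leaf attached at $v$, and put $\lambda'=\lambda/(1-\lambda)$. Eliminating the leaf from $\Delta^o_{T'}-\lambda$ leaves the Schur complement $\Delta_T^o-\lambda-\lambda'e_ve_v^\top$. Since $\lambda'Q(v,v)\le CA^{-4}\le1/2$, the tree $T'$ is admissible. By the Sherman–Morrison formula,
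$$
0\le F(T')-F(T)=\frac{\lambda'Q(o,v)^2}{1-\lambda'Q(v,v)}\le CA^{-3}\le\frac1A .
$$

Now couple $\mathcal T_1\subset\dots\subset\mathcal T_m$ by fact 3, and suppose that $\mathcal T_m$ is typical. All these trees then have height at most $h$. By (F.1), $\lambda_{\min}(\Delta^o_{\mathcal T_m})\le2C_0\lambda^{9/8}<\lambda$, so $\mathcal T_m$ is not admissible.

The sequence $F(\mathcal T_j)$ starts at $1/(1-\lambda)<2$. As long as it is at most $2A$, the next tree is admissible and the increment is at most $1/A$. The sequence must therefore pass $2A$, and it visits $I$ on the way.

Let $\mathcal A$ be the set of admissible trees with $F\in I$. We have shown that $\sum_{j\le m}\mathbb P(\mathcal T_j\in\mathcal A)\ge1/2$. By fact 1,
$$
\mathbb P(\mathcal T\in\mathcal A)\ge\sum_{j\le m}\mathbb P(|\mathcal T|=j)\,\mathbb P(\mathcal T_j\in\mathcal A)\ge cm^{-3/2}\ge\lambda^2 . \qquad\blacksquare
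$$

### F.4. Proof of Proposition 6.2

**Chains of tuned trees.** Let $p\ge2$. Consider a path $v_1,\dots,v_p$ rooted at $v_p$. Attach to each $v_j$ an admissible tree $U_j$, whose root becomes a child of $v_j$. When the resulting tree occurs as a proper fringe tree, the degrees along the path are $D_1=2$ and $D_j=3$ for $j\ge2$. Define
$$
f_0=0,\qquad f_1=1,\qquad f_{j+1}=\big(D_j-\lambda-F(U_j)\big)f_j-f_{j-1}.
$$
Call the tree a *chain* if $f_{j+1}/f_j\in[-2/A,-1/A]$ for $1\le j\le p$.

Suppose the conditions before step $j$ hold. Then $-f_{j-1}/f_j\in[0,A]$, and the condition at step $j$ reads
$$
F(U_j)\in D_j-\lambda-f_{j-1}/f_j+[1/A,2/A].
$$
This is an interval of length $1/A$ inside $[2,2A]$, determined by $U_1,\dots,U_{j-1}$. By Lemma F.2 and the branching property, $\mathcal T$ is a chain with probability at least $(c\lambda^2)^p$.

A chain has at most $2p/\lambda$ vertices. So there is a size $M$ such that $\mathcal T$ is a chain of size $M$ with probability at least
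$$
(c\lambda^2)^p\,\frac{\lambda}{2p}\ge\lambda^{4p}.
$$
Here and below, the required smallness of $\lambda$ does not depend on $p$.

**Approximate eigenvectors.** Suppose that a chain occurs as a proper fringe tree of $\mathcal T_n$. Define a vector $f$ by $f(v_j)=f_j$, by $f=f_j(\Delta^o_{U_j}-\lambda)^{-1}e_o$ on $U_j$, and by $f=0$ elsewhere.

By construction, $(\Delta_n-\lambda)f$ vanishes except at $v_p$ and at its parent, where it equals $f_{p+1}$ and $-f_p$ respectively. Since $\|f\|_2\ge1$,
$$
\|(\Delta_n-\lambda)f\|_2\le2(2/A)^{p-1}\|f\|_2 .
$$

Distinct fringe trees of size $M$ are disjoint, so the corresponding vectors $f$ are orthogonal. Each vertex lies in the support of at most $b$ of the residuals $(\Delta_n-\lambda)f$. Hence every vector $u$ in the span of these vectors satisfies
$$
\|(\Delta_n-\lambda)u\|_2\le2\sqrt b\,(2/A)^{p-1}\|u\|_2\le\lambda^{(p-1)/30}\|u\|_2 .
$$
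The number of eigenvalues within distance $\lambda^{(p-1)/30}$ of $\lambda$ is therefore at least the number of fringe chains of size $M$. By fact 2,
$$
\tilde\sigma\big([\lambda-\lambda^{(p-1)/30},\ \lambda+\lambda^{(p-1)/30}]\big)\ge\lambda^{4p}.
$$

**Choice of $p$.** For $0<r\le\lambda$, take $p=1+\lceil30\ln r/\ln\lambda\rceil$, which is at most $32\ln r/\ln\lambda$. This gives
$$
\tilde\sigma([\lambda-r,\lambda+r])\ge r^{128}.
$$
If instead $0\le\lambda<r$ and $r$ is small, then $[\lambda-r,\lambda+r]$ contains $[0,r]$, and Lemma F.1 applies. Larger values of $r$, and the dilation from $\tilde\sigma$ to $\sigma$, only change the constant. ∎

### F.5. Proof of Theorem 6.1

We have $d_s=4/3$ by Lemma F.1, and $d_h=2$ by fact 2. By Proposition 6.2, we can apply Proposition 4.2 with $K=[0,\lambda_0]$ and $\rho=1/2$. It gives $\Lambda_t(\sigma)\ge t^{-4/3-o(1)}$. The Jacobi polynomial iteration with parameter $4/3$ gives the matching upper bound, as recalled after (2.1). ∎
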